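# ON SUPERLINEAR CONVERGENCE AND THE OPTIMAL q-ORDER OF THE NEWTON-LIKE METHOD WITH MODIFICATION OF THE RIGHT-HAND-SIDE VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MRV method of Krejić and Lužanin solves $n$ nonlinear equations with a fixed coefficient matrix $A$ and one real relaxation parameter per step. It is known to converge linearly when $A$ is close to the nonsingular Jacobian $J$ at the solution. We show that if $J$ has a simple real eigenvalue, then for almost every $A$, however far from $J$, one preparatory step and suitable parameters give local q-superlinear convergence. For Lipschitz Jacobians the q-order is $2^{1/n}$, and q-order $1+1/(8n)$ is attained with $\mathcal O(n^2)$ operations per step on average. If $J$ is symmetric with distinct eigenvalues, the preparatory step is unnecessary for almost every symmetric $A$. If $A-J$ is nonsingular and the real eigenvalues of $J$ are simple, no deterministic choice of parameters guarantees a q-order above $2^{1/n}$.

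## 1. Introduction

Let $F:R^n\to R^n$, $n\ge2$, be continuously differentiable. We seek a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $J=F'(x^*)$ is nonsingular. Newton's method needs a new coefficient matrix in every step. The fixed Newton method keeps one matrix, at the price of linear convergence. Krejić and Lužanin [12] proposed the following compromise, in which $E$ is the identity matrix.

*Algorithm MRV:*

Let $x^0\in R^n$ and a nonsingular matrix $A$ be given. For $k=0,1,2,\dots$

- Step 1. Choose $\alpha_k\in R$ and solve
$$As^k=\big(\alpha_k(F'(x^k)-A)-E\big)F(x^k). \tag{1.2}$$
- Step 2. Put $x^{k+1}=x^k+s^k$.

Their main result [12, Theorem 2.4] gives q-linear convergence when $x^0$ is close to $x^*$, $A$ is close to $J$, and the parameters are small. Using inexact Newton theory [6], they also prove linear convergence for the parameter $\alpha_k^{op}$ that minimizes the linearized residual. They leave the role of the parameter as a question for further study. We know of no later superlinear result for this algorithm on general systems.

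Here we keep the iteration (1.2), remove the closeness condition on $A$, and determine the best q-order that the parameters can guarantee. Suppose that $J$ has a simple real eigenvalue.

1. For almost every $A$, one preparatory step from any point near $x^*$ gives a starting point from which Algorithm MRV, with suitable parameters, converges q-superlinearly. If $F'$ is Hölder continuous at $x^*$ with exponent $p$, then
$$\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^{q},\qquad q=(1+p)^{1/n} \tag{1.3}$$
(Theorem 2.5).
2. For $p=1$, another choice of parameters gives q-order $1+1/(8n)$ at an average linear algebra cost of $\mathcal O(n^2)$ per step (Theorem 3.1).
3. If $J$ is symmetric with distinct eigenvalues, then for almost every symmetric $A$ the preparatory step can be replaced by boundedly many MRV steps (Theorem 3.3).
4. If $A-J$ is nonsingular and all real eigenvalues of $J$ are simple, no deterministic rule guarantees $o(\|x^k-x^*\|^q)$ in (1.3) (Theorem 4.3).

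The eigenvalue assumption can always be met by appending one trivial equation (Corollary 2.6). Section 4 shows that neither this assumption nor the preparatory step can simply be omitted.

Superlinear convergence is classical for methods that change the matrix [4, 14]. For instance, Broyden's method is $2n$-step quadratically convergent [7]. For methods with one free scalar, r-superlinear rates are known for certain gradient methods [3, 8], and residuals close to an eigenvector are exploited in [5]. The linearized steps of a gradient method are polynomials in one matrix, so spectral components can be removed one at a time. The linearized MRV steps do not commute, and a removed component generally returns at once. We turn this mixing to advantage. The residual is held near a single eigenvector, and small changes in $n$ consecutive parameters correct errors in all $n$ directions.

The view of iteration parameters as controls is that of [9, 11]. Our condition on $A$ has the form of Kalman's rank condition, and the parameter rule borrows the ideas of deadbeat and receding horizon control.

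Section 2 contains the convergence theorem. Section 3 treats the cheaper parameters and the symmetric case. Section 4 proves optimality, and Section 5 gives concluding remarks.

## 2. Convergence result

The *basic assumptions* are that $F$ is $C^1$, $F(x^*)=0$, and $J$ is nonsingular. Norms are Euclidean. Choose an open ball $\Omega$ centered at $x^*$ and a concave nondecreasing function $\omega$, positive for $t>0$, with $\omega(0)=\omega(0+)=0$, such that

$$\|F'(x)-J\|\le\omega(\|x-x^*\|)\le \frac1{2\|J^{-1}\|},\qquad x\in\Omega .$$

Then $\|F(x)\|$ and $\|x-x^*\|$ are comparable on $\Omega$, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The letter $c$ denotes positive constants that may depend on $F$, $A$ and $\omega$, but not on the iteration index. In Lemma 2.3 and Theorem 2.4 they are also independent of $\eta$.

For a matrix $B$ put

$$C_B=E-BA^{-1},\qquad T_B(\alpha)=C_B(E-\alpha B).$$

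Here and below, the subscript may be omitted when $B=J$. Since $BA^{-1}(B-A)=-C_BB$, the step (1.2) satisfies

$$F(x^k)+F'(x^k)s^k=T_{F'(x^k)}(\alpha_k)F(x^k). \tag{2.1}$$

**Lemma 2.1.** *Fix $m$ and $\bar\alpha$. Let $x^0\in\Omega$, $\|F(x^0)\|\le\rho$, $\|B-J\|\le\omega(\|x^0-x^*\|)$ and $|\alpha_j|\le\bar\alpha$. If $\rho$ is small enough, then for $1\le j\le m$ we have $x^j\in\Omega$ and*

$$\|F(x^j)-T_B(\alpha_{j-1})\cdots T_B(\alpha_0)F(x^0)\|\le c\,\omega(\rho)\rho .$$

*Proof.* Since $\|s^j\|\le c\|x^j-x^*\|$ on $\Omega$, the points $x^0,\dots,x^m$ lie within $c\rho$ of $x^*$. On that ball $F'$ differs from $B$ by at most $c\,\omega(\rho)$. By (2.1), $F(x^{j+1})=T_B(\alpha_j)F(x^j)+\mathcal O(\omega(\rho)\rho)$, and the claim follows by induction. $\square$

We next construct a way of running the linearized step backwards. Let $A-J$ be nonsingular, so that $C$ is nonsingular, and let $\lambda$ be an algebraically simple real eigenvalue of $J$. For $B$ near $J$ there are $\lambda_B,v_B,w_B$, smooth in $B$, with $\lambda_J=\lambda$ and

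$$Bv_B=\lambda_Bv_B,\qquad w_B^TB=\lambda_Bw_B^T,\qquad \|v_B\|=w_B^Tv_B=1.$$

Put $P_B=v_Bw_B^T$. For small $\theta$ define

$$a_B(\theta)=\frac{1-\theta}{\lambda_B},\qquad N_B(\theta)=\big[E-a_B(\theta)(B-\lambda_BP_B)\big]^{-1}(E-P_B)C_B^{-1}.$$

The matrix in brackets is nonsingular because $\lambda$ is simple. It commutes with $P_B$ and agrees with $E-a_B(\theta)B$ on the kernel of $P_B$. For a real $y\ne0$ and a vector $g$ with $\|g\|\le\eta_0|y|$, where $\eta_0$ is a small constant, let

$$\Phi_B(y,g)=yv_B+N_B(\theta)g,\qquad \theta=\frac{w_B^TC_B^{-1}g}{y}. \tag{2.2}$$

Applying $w_B^T$ and $E-P_B$ to the equation $(E-\alpha B)f=C_B^{-1}g$ shows that, for such $y$ and $g$,

$$T_B(\alpha)f=g,\quad w_B^Tf=y\qquad\Longleftrightarrow\qquad \alpha=a_B(\theta),\quad f=\Phi_B(y,g). \tag{2.3}$$

Write $N=N_J(0)$. We call $A$ *admissible* if $A$, $A-J$ and

$$V=[\,v,\ Nv,\ \dots,\ N^{n-1}v\,]$$

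are nonsingular.

**Lemma 2.2.** *Almost every matrix is admissible. If $J$ is symmetric, almost every symmetric matrix is admissible.*

*Proof.* The change of variables $Z=(A-J)^{-1}$ preserves null sets. We have $C^{-1}=E+JZ$ and $N=D(E+JZ)$, where $D$ is a fixed matrix with range $w^\perp$. Thus $\det V$ is a polynomial in $Z$, and it suffices to find one $Z$ at which it is nonzero.

As $Z$ varies, $N$ runs through all matrices with range in $w^\perp$. We can therefore make $Nv,\dots,N^{n-1}v$ a basis of $w^\perp$. Since $v\notin w^\perp$, this gives $\det V\ne0$.

In the symmetric case, use orthonormal coordinates in which $J$ is diagonal and $v=w=e_1$. Then $D$ is diagonal, and only its first diagonal entry vanishes. Take $Z_{1i}=Z_{i1}=1$ for $i>1$, and let the other off-diagonal entries be zero. The last $n-1$ coordinates of $Nv$ are then nonzero. The restriction of $N$ to $w^\perp$ is diagonal, and its entries can be made distinct by choosing the $Z_{ii}$. The Vandermonde determinant gives $\det V\neq0$. $\square$

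For rapidly decreasing positive numbers $y_0,\dots,y_m$ define

$$g_{m+1}=0,\qquad g_j=\Phi_B(y_j,g_{j+1}),\qquad \Psi_B(y_0,\dots,y_m)=g_0 .$$

Let $a_j$ be the value of $a_B(\theta)$ at stage $j$. By (2.3),

$$T_B(a_j)g_j=g_{j+1}. \tag{2.4}$$

Thus the $g_j$ are planned residuals, and the $a_j$ are the parameters that produce them.

**Lemma 2.3.** *Let $m<6n$ and let $\eta$ be small enough. Suppose that $B$ and $B'$ are within $\eta$ of $J$ and that $\tau_j=y_{j+1}/y_j\le3\eta$ for $j<m$. Put $\tau_m=0$. Then $\Psi_B$ is defined, and*

- *(a) $\|g_j-y_jv\|\le c\eta y_j$ and $|a_j-1/\lambda|\le c(\tau_j+\|B-J\|)$;*
- *(b) $\|\partial\Psi_B/\partial y_j-N^jv\|\le c\eta$, and this derivative is a Lipschitz function of $(B,\tau)$ with constant $c$;*
- *(c) $\|\Psi_B(y)-\Psi_{B'}(y)\|\le c\|B-B'\|y_0$;*
- *(d) $\|\Psi_B(y_0,\dots,y_m)-\Psi_B(y_0,\dots,y_{j-1})\|\le cy_j$ for $1\le j\le m$.*

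*Proof.* The map $\Phi_B$ is homogeneous of degree one. Hence $u_j=g_j/y_j$ satisfies

$$u_m=v_B,\qquad u_j=\Phi_B(1,\tau_ju_{j+1}). \tag{2.5}$$

So $u_j$ is a smooth function of $(B,\tau)$ near $(J,0)$, where it equals $v$. At stage $j$ we have $\theta=\tau_jw_B^TC_B^{-1}u_{j+1}$, with $u_{m+1}=0$. This gives (a) and (c).

The derivatives of $\Phi_B$ are homogeneous of degree zero. Let $b_j$ and $M_j$ be its derivatives with respect to $y$ and $g$ at $(1,\tau_ju_{j+1})$. They are smooth in $(B,\tau)$ and equal $v$ and $N$ at $(J,0)$. The chain rule gives

$$\partial\Psi_B/\partial y_j=M_0\cdots M_{j-1}b_j, \tag{2.6}$$

which proves (b). For (d), replace $g_j$ by zero and use that $\Phi_B$ is Lipschitz in $g$, uniformly in $y$. $\square$

We prescribe the sizes of the residuals in advance, by positive numbers $\rho_k$ with

$$\rho_0\le\eta,\qquad \rho_{k+1}\le\eta\rho_k,\qquad \omega(\rho_k)\rho_k\le\eta\rho_{k+n}\qquad(k\ge0). \tag{2.7}$$

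The last inequality says that the nonlinear error of step $k$ is small compared with the residual $n$ steps later.

*Algorithm P:* (choice of $\alpha_k$)

- Step 1. With $B=F'(x^k)$, solve
$$\Psi_B(y_0,\dots,y_{n-1},\rho_{k+n})=F(x^k) \tag{2.8}$$
in the box $Y_k=\{y:\ |y_j-\rho_{k+j}|\le\rho_{k+j}/2,\ 0\le j<n\}$.
- Step 2. Put $\alpha_k=a_0$.

The rule uses no values of $F$ or $F'$ beyond those in (1.2). The starting point will satisfy

$$\|F(x^0)-\Psi_J(\rho_0,\dots,\rho_{6n-1})\|<\Gamma\omega(\rho_0)\rho_0 . \tag{2.9}$$

The length $6n$ is chosen so that the same condition serves in Section 3.

**Theorem 2.4.** *Let the basic assumptions hold, let $\lambda$ be a simple real eigenvalue of $J$, and let $A$ be admissible. For every $\Gamma>0$ there is $\eta>0$ with the following property. If (2.7) holds and $x^0\in\Omega$ satisfies (2.9), then Algorithm MRV with Algorithm P is well defined, its iterates stay in $\Omega$, and*

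$$\rho_k/3\le\|F(x^k)\|\le2\rho_k,\qquad |\alpha_k-1/\lambda|\le c\rho_{k+1}/\rho_k . \tag{2.10}$$

*Proof.* Write $J_k=F'(x^k)$, and allow $c$ to depend on $\Gamma$. We prove by induction that $x^k\in\Omega$, that $\|J_k-J\|\le\eta$, and that (2.8) has a unique solution $y^k\in Y_k$, which satisfies

$$|y_j^k-\rho_{k+j}|\le\frac{n-j}{2n}\,\rho_{k+j},\qquad 0\le j\le n. \tag{2.11}$$

Here $y_n^k=\rho_{k+n}$. These statements imply (2.10), by Lemma 2.3(a) and the inequality $\omega(\rho_k)\le\rho_{k+1}/\rho_k$.

Put $z=(\rho_0,\dots,\rho_{n-1})$ if $k=0$, and $z=(y_1^{k-1},\dots,y_n^{k-1})$ if $k\ge1$. We first show that

$$\|F(x^k)-\Psi_{J_k}(z,\rho_{k+n})\|\le c\eta\rho_{k+n-1}. \tag{2.12}$$

For $k=0$, condition (2.9) gives $\|F(x^0)\|\le c\rho_0$. Hence $\|J_0-J\|\le c\,\omega(\rho_0)\le c\eta^{n+1}\le\eta$. Now (2.12) follows from (2.7), (2.9) and Lemma 2.3(c),(d).

For $k\ge1$, Lemma 2.1 and (2.4) give $x^k\in\Omega$ and

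$$\|F(x^k)-\Psi_{J_{k-1}}(z)\|\le c\,\omega(\rho_{k-1})\rho_{k-1}.$$

Both $J_{k-1}$ and $J_k$ are therefore within $c\,\omega(\rho_{k-1})\le\eta$ of $J$. By Lemma 2.3(c),(d), the left side of (2.12) is at most $c\,\omega(\rho_{k-1})\rho_{k-1}+c\rho_{k+n}$. Then (2.7) gives (2.12).

On the convex set $Y_k$ consider the map

$$y\mapsto y-V^{-1}\big(\Psi_{J_k}(y,\rho_{k+n})-F(x^k)\big).$$

By Lemma 2.3(b), its Lipschitz constant is at most $1/2$ for small $\eta$. Since

$$|z_j-\rho_{k+j}|\le\frac{n-j-1}{2n}\,\rho_{k+j},$$

every point of the closed ball with center $z$ and radius $\rho_{k+n-1}/(2n)$ satisfies (2.11) and lies in $Y_k$. By (2.12), for small $\eta$ the map moves $z$ by at most half this radius. It thus has a fixed point in the ball, and no other in $Y_k$. All restrictions on $\eta$ are independent of $k$, so the induction is complete. $\square$

It remains to supply the numbers $\rho_k$ and the starting point. In general we take

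$$\rho_{k+1}=\rho_k\,\omega(\rho_{\max\{k-n,0\}})^{1/(n+1)}. \tag{2.13}$$

If $\omega(t)=Lt^p$ with $0<p\le1$, we may instead fix a large constant $K$ and take

$$K\rho_{k+1}=(K\rho_k)^q,\qquad q=(1+p)^{1/n}. \tag{2.14}$$

Given an approximation $\bar x\ne x^*$, the *preparatory step* is

$$\rho_0=\|F(\bar x)\|,\qquad B=F'(\bar x),\qquad x^0=\bar x-B^{-1}\big(F(\bar x)-\Psi_B(\rho_0,\dots,\rho_{6n-1})\big). \tag{2.15}$$

**Theorem 2.5.** *Let the basic assumptions hold, and let $J$ have a simple real eigenvalue $\lambda$. For every admissible $A$, hence for almost every $A$, there is $\varepsilon>0$ with the following property. If $0<\|\bar x-x^*\|<\varepsilon$, then Algorithm MRV with Algorithm P, (2.13) and (2.15) converges q-superlinearly to $x^*$, and $\alpha_k\to1/\lambda$.*

*If $\omega(t)=Lt^p$ and $K$ is large enough, the same holds with (2.14) in place of (2.13), and*

$$\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^{(1+p)^{1/n}},\qquad k=0,1,\dots,$$

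*where $\varepsilon$ and $c$ depend also on $K$.*

*Proof.* Whenever Lemma 2.3 applies, $\|x^0-\bar x\|\le c\rho_0$. Consequently $F(x^0)=\Psi_B(\rho_0,\dots,\rho_{6n-1})+\mathcal O(\omega(\rho_0)\rho_0)$. By Lemma 2.3(c), condition (2.9) holds with a constant $\Gamma$ independent of the sequence. Take $\eta$ from Theorem 2.4.

For (2.13) with small $\rho_0$, the sequence decreases to zero and $\rho_{k+n}\ge\rho_k\omega(\rho_k)^{n/(n+1)}$. Thus (2.7) holds once $\rho_0\le\eta$ and $\omega(\rho_0)^{1/(n+1)}\le\eta$.

For (2.14) we have $\rho_{k+n}=K^p\rho_k^{1+p}$. Thus (2.7) holds if $K^p\ge L/\eta$ and $\rho_0$ is small.

In both cases $\rho_{k+1}/\rho_k\to0$, and all assertions follow from (2.10). $\square$

**Corollary 2.6.** *Let only the basic assumptions hold, and let the real number $\lambda\neq0$ not be an eigenvalue of $J$. Then Theorem 2.5 applies, in dimension $n+1$, to the system $(F(x),\lambda\xi)=0$. The components $x^k$ themselves converge q-superlinearly to $x^*$, with q-order $(1+p)^{1/(n+1)}$ when (2.14) is used in that dimension.*

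*Proof.* Near the solution, all Jacobians of the enlarged system have the simple eigenvalue $\lambda$, with $v_B=w_B=e_{n+1}$. By (2.2) and (2.8),

$$(F(x^k),0)=y_1^kN_B(\theta)u_1 .$$

The vector $N_B(\theta)u_1$ tends to $Nv\ne0$. So $\|F(x^k)\|$ is comparable to $\rho_{k+1}$ for large $k$. $\square$

## 3. Further choices of $\alpha_k$

Algorithm P treats a new matrix in every step. To reduce the cost we compute $2n$ parameters at a time. Let $\omega(t)=Lt$, $r_0=\rho_0$, and

$$r_{i+1}=r_i^{4/3},\qquad t_i=r_i^{1/(6n)},\qquad \rho_{2ni+j}=r_it_i^{\,j}\quad(0\le j\le2n). \tag{3.1}$$

*Algorithm PB:* (choice of $\alpha_k,\dots,\alpha_{k+2n-1}$ for $k=2ni$)

- Step 1. Put $B=F'(x^k)$, $z=(\rho_k,\dots,\rho_{k+n-1})$, and
$$\psi(y)=\Psi_B(y_0,\dots,y_{n-1},\rho_{k+n},\dots,\rho_{k+6n-1}).$$
- Step 2. With $b_0,M_0$ from (2.6) evaluated at $y=z$, form $\hat V=[b_0,M_0b_0,\dots,M_0^{n-1}b_0]$.
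- Step 3. Starting from $y=z$, perform four iterations $y\leftarrow y-\hat V^{-1}(\psi(y)-F(x^k))$.
- Step 4. Put $\alpha_{k+j}=a_j$ for $0\le j<2n$, using the final $y$.

After computing $\lambda_B,v_B,w_B$, we factorize $A-B$ and reduce $B-\lambda_BP_B$ to Hessenberg form. Each evaluation of $\Phi_B$ then costs $\mathcal O(n^2)$, and $\mathcal O(n)$ evaluations are needed. Forming $M_0$ and forming and factorizing $\hat V$ cost $\mathcal O(n^3)$. With the usual $\mathcal O(n^3)$ count for the eigenvalue problem, the average cost is $\mathcal O(n^2)$ per MRV step.

**Theorem 3.1.** *Let $F$, $\lambda$ and $A$ be as in Theorem 2.4, let $\omega(t)=Lt$, and fix $\Gamma$. Suppose that $\rho_0$ is small enough and that $x^0\in\Omega$ satisfies (2.9) for the sequence (3.1). Then Algorithm MRV with Algorithm PB converges to $x^*$, and*

$$\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^{1+1/(8n)}.$$

As before, (2.15) supplies such a starting point.

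*Proof.* Write $k=2ni$, $r=r_i$, $t=t_i$. We show by induction on $i$ that $x^k\in\Omega$ and

$$\|F(x^k)-\Psi_J(\rho_k,\dots,\rho_{k+6n-1})\|\le c_*r^{3/2}. \tag{3.2}$$

The constant $c_*$ is fixed below, and $\rho_0$ is then taken small. The constants $c$ do not depend on $c_*$.

For $i=0$, (3.2) follows from (2.9). Assume (3.2) for some $i$. Then $\|F(x^k)\|\le2r$, $\|B-J\|\le cr$, and $\|F(x^k)-\psi(z)\|\le2c_*r^{3/2}$.

At $y=z$ we have $\tau_j=t$ for $j<2n$. Hence (2.5) gives

$$\|u_j-u_{j+1}\|\le ct\|u_{j+1}-u_{j+2}\|,\qquad j\le2n-2.$$

It follows that $\|u_{j+1}-u_1\|\le ct^n$ for $j<n$. By (2.6), $\|\psi'(z)-\hat V\|\le ct^n=cr^{1/6}$.

Since $z_j\ge r^{7/6}$, the ratios $\tau_j$ change by a relative amount at most $cr^{1/6}$ on the ball $\|y-z\|\le r^{4/3}$. Lemma 2.3(b) therefore gives, on this ball,

$$\|\psi'(y)-\hat V\|\le cr^{1/6},\qquad\|\hat V^{-1}\|\le c .$$

Within the ball, each iteration of Step 3 multiplies $\|\psi(y)-F(x^k)\|$ by at most $cr^{1/6}$. The total displacement is at most $cc_*r^{3/2}$, so the iterates remain in the ball. After four iterations,

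$$\|\psi(y)-F(x^k)\|\le cc_*r^{13/6}\le r^2 .$$

Lemma 2.1 and (2.4) now give $x^{k+j}\in\Omega$ and

$$\|F(x^{k+j})-g_j\|\le cr^2,\qquad0\le j\le2n. \tag{3.3}$$

We have $g_{2n}=\Psi_B(\rho_{k+2n},\dots,\rho_{k+6n-1})$ and $\rho_{k+6n}=r^{64/27}\le r^2$. By Lemma 2.3(c),(d), the left side of (3.2) for $i+1$ is at most $cr^2=cr_{i+1}^{3/2}$. Taking this last constant as $c_*$ closes the induction.

For $0\le j\le2n$ we have $\rho_{k+j}\ge r^{4/3}$. Thus (3.3) and Lemma 2.3(a) show that $\|F(x^{k+j})\|$ is comparable to $\rho_{k+j}$. The same inequality gives $t\le\rho_{k+j}^{1/(8n)}$, which is the stated order. $\square$

We now turn to symmetric problems, where the first parameters can do the work of the preparatory step. The next lemma uses a doubling argument of a kind familiar from matrix mortality [1]. The resulting palindromic pattern also occurs in the step sizes of [2].

**Lemma 3.2.** *If $A$ and $B$ are symmetric and nonsingular, there are real numbers $\beta_1,\dots,\beta_m$, with $m\le2^n-1$ and $|\beta_j|\le\|B^{-1}\|$, such that $T_B(\beta_m)\cdots T_B(\beta_1)=0$.*

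*Proof.* We have $T_B(\beta)=S(B^{-1}-\beta E)$, where $S=B-BA^{-1}B$ is symmetric. Let $W$ be a product of such matrices, and let $\widetilde W$ be the product of the same factors in reverse order. Then $\widetilde WS=SW^T$.

If $W$ has rank $d>0$, write $W=UY$, where $U$ has $d$ orthonormal columns. Let $\beta$ be an eigenvalue of the symmetric matrix $U^TB^{-1}U$. Then $|\beta|\le\|B^{-1}\|$, and

$$\widetilde W\,T_B(\beta)\,W=SY^T\big(U^TB^{-1}U-\beta U^TU\big)Y$$

has rank less than $d$. Start with the empty product and repeat at most $n$ times. $\square$

**Theorem 3.3.** *Let the basic assumptions hold, and let $J$ be symmetric.*

*(a) For every symmetric nonsingular $A$ and every $x^0$ close enough to $x^*$, there are bounded real parameters for which Algorithm MRV converges r-superlinearly.*

*(b) Suppose that the eigenvalues of $J$ are distinct. For almost every symmetric $A$ there are $\bar m$ and $\bar\alpha$ with the following property. From every $x^0\ne x^*$ close enough to $x^*$, at most $\bar m$ MRV steps with $|\alpha_j|\le\bar\alpha$ lead to a point from which the convergence conclusions of Theorem 2.5 hold. If $\omega(t)=Lt$, the same is true for Theorem 3.1.*

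*Proof.* (a) Apply Lemma 3.2 to the symmetric part of the current Jacobian, perform the resulting steps, and repeat. By Lemma 2.1, each cycle reduces the residual norm from $\rho$ to at most $c\,\omega(\rho)\rho$, and the intermediate residuals have norm at most $c\rho$. The cycles have bounded length, which proves (a).

(b) Use orthonormal coordinates with $J=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $v=w=e_1$. Almost every symmetric $A$ is admissible and is such that $C^{-1}=E+JZ$ has no zero entry. Fix such an $A$. A *product* will mean a matrix $W(\alpha)=T(\alpha_m)\cdots T(\alpha_1)$, together with its list of factors. We write $W_B(\alpha)$ when $T$ is replaced by $T_B$.

*Step 1.* Let $\mathcal U$ be the interior of the set of vectors that some nonsingular product maps to a nonzero multiple of $v$. We show that $\mathcal U$ is dense.

By Lemma 2.3(b), the vectors $\Psi_J(y_0,\dots,y_{n-1})$ with small positive ratios fill an open set. The product $T(a_{n-2})\cdots T(a_0)$ maps such a vector to $y_{n-1}v$. Its factors are nonsingular, because $w^TC^{-1}v\ne0$ makes each $\theta=\tau_jw^TC^{-1}u_{j+1}$ small and nonzero. So $\mathcal U$ is a nonempty cone, and $0\in\overline{\mathcal U}$.

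Next, $T(\alpha)f\in\overline{\mathcal U}$ implies $f\in\overline{\mathcal U}$. This is clear if $T(\alpha)$ is nonsingular. Otherwise $\alpha=1/\lambda_i$ for some $i$. If the coordinate $f_i$ is nonzero, the map $(\alpha',f')\mapsto T(\alpha')f'$ is a submersion at $(\alpha,f)$. Every neighborhood of $(\alpha,f)$ then contains a nonempty open set that is mapped into $\mathcal U$. That set contains a pair with $T(\alpha')$ nonsingular, and for this pair $f'\in\mathcal U$. If $f_i=0$, apply this argument to $f+te_i$, which has the same image, and let $t\to0$.

By Lemma 3.2, some product maps every vector to $0$. Hence $\overline{\mathcal U}=R^n$.

*Step 2.* We find a nonsingular product at which $(\kappa,\alpha)\mapsto\kappa W(\alpha)f$ has rank $n$ for all $f\ne0$ and $\kappa\ne0$. This is an accessibility argument in the spirit of [10].

For a nonsingular product $W$, let $\mathcal L(W)$ be the span of $E$ and the matrices $W^{-1}\partial W/\partial\alpha_j$. Then

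$$\mathcal L(W'W)=\mathcal L(W)+W^{-1}\mathcal L(W')W .$$

Choose $W$ so that $\mathcal L=\mathcal L(W)$ has maximal dimension. The identity gives $W^{-1}\mathcal L(W')W\subset\mathcal L$ for all nonsingular products $W'$. Taking $W'=W$ gives $W^{-1}\mathcal LW=\mathcal L$, so $\mathcal L(W')\subset\mathcal L$ for all $W'$. It follows that $W'^{-1}\mathcal LW'\subset\mathcal L(WW')\subset\mathcal L$.

Thus $\mathcal L$ contains the matrices $(E-\alpha J)^{-1}J$, which span all diagonal matrices because the $\lambda_i$ are distinct and nonzero. Also, $\mathcal L$ is invariant under conjugation by the group generated by the nonsingular $T(\alpha)$. This group contains $C=T(0)$, and hence every nonsingular matrix

$$G=C^{-1}(E-\gamma_1J)\cdots(E-\gamma_{n-1}J).$$

Each coordinate of $Gf$ is a nonzero polynomial in $\gamma$. To see this, choose $i$ with $f_i\ne0$, let the $\gamma$'s be the numbers $1/\lambda_j$, $j\ne i$, and recall that $C^{-1}$ has no zero entry. For generic $\gamma$, therefore, $G$ is nonsingular and $Gf$ has no zero coordinate. Then $G\mathcal Lf=\mathcal LGf=R^n$. The range of the derivative in question is $W\mathcal Lf=R^n$.

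*Step 3.* Let $f$ be a unit vector. By Steps 1 and 2 we can perturb $(\kappa,\alpha)$ so that $\kappa W(\alpha)f\in\mathcal U$ and the rank is still $n$. After appending a nonsingular product and rescaling, we have $\kappa W(\alpha)f=v$, again with rank $n$. By the implicit function theorem,

$$\kappa W_B(\alpha)f'=g \tag{3.4}$$

has a solution $(\kappa,\alpha)$ that depends continuously on $(B,f',g)$ near $(J,f,v)$. Finitely many such neighborhoods cover the unit sphere. This bounds the length $m$, the parameters, $|\kappa|$ and $1/|\kappa|$, uniformly for $(B,g)$ near $(J,v)$.

Now put

$$\sigma=\|F(x^0)\|,\quad B=F'(x^0),\quad f'=F(x^0)/\sigma,\quad g=\Psi_B(\rho_0,\dots,\rho_{6n-1})/\rho_0 .$$

For each of the sequences (2.13), (2.14) and (3.1), the vector $g$ is continuous in $\rho_0$, and it is close to $v$ when $\rho_0$ and $\sigma$ are small. The intermediate value theorem gives $\rho_0\in[\sigma/c,c\sigma]$ with $|\kappa|\rho_0=\sigma$. Then (3.4) reads

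$$W_B(\alpha)F(x^0)=\pm\Psi_B(\rho_0,\dots,\rho_{6n-1}).$$

Reversing the signs of $v_B$ and $w_B$ reverses the sign of $\Psi_B$, so we may assume the plus sign. By Lemmas 2.1 and 2.3(c), the point $x^m$ satisfies (2.9), with $\Gamma$ independent of the sequence. The proof of Theorem 2.5, or Theorem 3.1, now applies from $x^m$ onwards. $\square$

For example, part (b) applies to the generalized Rosenbrock system [12, Problem 4.9]. Its Jacobian at $(1,\dots,1)^T$ is symmetric, positive definite and tridiagonal with nonzero off-diagonal entries, so its eigenvalues are distinct.

## 4. Optimality results

Throughout this section $J$, $A$ and $A-J$ are nonsingular. Admissibility is not assumed.

**Lemma 4.1.** *If $B_i\to J$, $\|f_i\|=1$ and $T_{B_i}(\alpha_i)f_i\to0$, then a subsequence of $\{f_i\}$ converges to a real eigenvector of $J$.*

*Proof.* Since $C$ is nonsingular, $(E-\alpha_iB_i)f_i\to0$. Since $J$ is nonsingular, the $\alpha_i$ are bounded. Any limit point $(f,\alpha)$ satisfies $f=\alpha Jf$. $\square$

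The next lemma says that $n-1$ strongly contracting steps cannot remove an arbitrary perturbation.

**Lemma 4.2.** *Let all real eigenvalues of $J$ be simple. There are $\eta\in(0,1)$ and $c_0>0$ such that every closed ball in $R^n$, of any radius $r>0$, contains a vector $f_0$ with the following property. If*

$$f_{j+1}=T(\alpha_j)f_j,\qquad\|f_{j+1}\|\le\eta\|f_j\|\qquad(0\le j\le n-2), \tag{4.1}$$

*then $\|f_{n-1}\|\ge c_0r$.*

*Proof.* Consider any chain (4.1). Let $d$ be the first index with $f_d=0$, or $d=n-1$ if there is none. Then $f_d=f_{n-1}$.

Let $\eta$ be small and $j<d$. By Lemma 4.1, there is a real eigenvalue whose left eigenvector $w$ gives $y_j=w^Tf_j$ with $|y_j|\ge\|f_j\|/2$. By (2.3), $f_j=\Phi^{(j)}(y_j,f_{j+1})$, where $\Phi^{(j)}$ is the map (2.2) for $J$ and that eigenvalue. Define

$$\tilde f_d=0,\qquad \tilde f_j=\Phi^{(j)}(y_j,\tilde f_{j+1}).$$

These vectors are well defined, since by backward induction $\|\tilde f_{j+1}\|\le c\|f_{j+1}\|\le c\eta|y_j|$. Lipschitz continuity in the second argument gives $\|f_0-\tilde f_0\|\le c\|f_{n-1}\|$.

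The vector $\tilde f_0$ is a value of one of finitely many rational maps of fewer than $n$ variables. The $n$ components of such a map are algebraically dependent. Hence there is a nonzero polynomial $Q$, depending only on $J$ and $A$, that vanishes at all possible $\tilde f_0$. Thus

$$\operatorname{dist}(f_0,\{Q=0\})\le c\|f_{n-1}\| . \tag{4.2}$$

Now choose $f_0$ to maximize $|Q|$ on the given ball. By rescaling and the equivalence of norms on polynomials of bounded degree, $\|\nabla Q\|\le c|Q(f_0)|/r$ on the concentric ball of radius $2r$. So $Q$ has no zero within a fixed multiple of $r$ from $f_0$, and (4.2) completes the proof. $\square$

By a *deterministic MRV procedure* we mean any procedure with the following two properties.

- Each iterate is determined by the earlier iterates and the values of $F$ and $F'$ at them.
- From a fixed index $\bar k$ onwards, all steps have the form (1.2) with real parameters.

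The procedure may know $J$, $A$ and the Hölder constants, and it may perform unlimited computation. Its first $\bar k$ steps are arbitrary, so preparatory steps are allowed.

**Theorem 4.3.** *Let $J$, $A$ and $A-J$ be nonsingular, and let all real eigenvalues of $J$ be simple. Let $0<p\le1$, $q=(1+p)^{1/n}$, $L,\varepsilon>0$ and $z_0\in R^n$. For every deterministic MRV procedure there is a map $F$ such that:*

- *$F$ has a unique zero $x^*$, with $\|x^*-z_0\|<\varepsilon$ and $F'(x^*)=J$;*
- *$\|F'(x)-F'(x')\|\le L\|x-x'\|^p$ for all $x,x'$;*
- *either the iterates do not converge to $x^*$, or, for some $c>0$ and infinitely many $k$,*
$$\|x^{k+1}-x^*\|\ge c\|x^k-x^*\|^q>0 .$$

*Proof.* Let $\chi$ be smooth, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Starting from $F_0(x)=J(x-z_0)$, we construct

$$F_{i+1}(x)=F_i(x)-\chi\Big(\frac{x-z_i}{r_i}\Big)J(z_{i+1}-z_i),\qquad\|z_{i+1}-z_i\|\le\delta r_i^{1+p}. \tag{4.3}$$

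We require $r_0<\min\{1,\varepsilon\}$. We also require the closed ball with center $z_{i+1}$ and radius $r_{i+1}$ to lie in $\Omega_i=\{x:\|x-z_i\|<r_i/2\}$. Then $F_{i+1}(x)=J(x-z_{i+1})$ on $\Omega_i$.

The derivatives of the corrections in (4.3) have disjoint supports, norms at most $c\delta r_i^p$, and Hölder constants at most $c\delta$. At any two points, at most two of these derivatives are nonzero. Fix $\delta$ small. Then every $F_i$, and the $C^1$ limit $F$, has a Jacobian with Hölder constant at most $L$ that stays within $1/(2\|J^{-1}\|)$ of $J$. So all these maps have the first two required properties. The zero of $F$ is $x^*=\lim z_i$, and $\|x^*-z_i\|\le r_i$.

At stage $i$ we have an index $m_i$, with $m_0=-1$, such that the iterates $x^0,\dots,x^{m_i}$ for $F_i$ differ from $z_i$. If $F_i$ has the third property, we are done. Otherwise its iterates either hit $z_i$, or converge to it with $\|x^k-z_i\|=o(\|x^{k-1}-z_i\|^q)$. In both cases we can choose $k>m_i$ and an arbitrarily small $r_i$ such that

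$$\|x^k-z_i\|\le r_i^q,\qquad\|x^j-z_i\|\ge2r_i\quad(j<k). \tag{4.4}$$

In the first case, take the first hitting index. In the second, take $k$ large and $r_i=\|x^{k-1}-z_i\|/2$. By (4.4), neither the present correction nor any later one changes $x^0,\dots,x^k$.

If $k<\bar k$, choose any permitted $z_{i+1}\ne x^k$ and put $m_{i+1}=k$. This happens only finitely often.

If $k\ge\bar k$, the vectors $f_0=J(x^k-z_{i+1})$ permitted by (4.3) cover a ball of radius $\delta r_i^{1+p}/\|J^{-1}\|$. Choose $f_0$ in this ball as in Lemma 4.2. For the iterates of $F_{i+1}$, put $f_j=J(x^{k+j}-z_{i+1})$. We have $\|f_0\|\le cr_i^q$, and $q>1$. So for small $r_i$, whenever $\|f_j\|\le\|f_0\|$, the point $x^{k+j}$ lies in $\Omega_i$ and $f_{j+1}=T(\alpha_{k+j})f_j$.

By Lemma 4.2, either there is a first $j\le n-2$ with $\|f_{j+1}\|>\eta\|f_j\|$, or (4.1) holds and

$$\|f_{n-1}\|\ge cr_i^{q^n}\ge c'\|f_0\|^{q^{n-1}} .$$

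In either case there is $j\le n-2$ such that $f_0,\dots,f_{j+1}$ are nonzero and

$$\|f_{j+1}\|\ge c_1\|f_j\|^q, \tag{4.5}$$

with $c_1>0$ independent of $i$. Put $m_{i+1}=k+j+1$.

If the construction never stops, the iterates up to $m_{i+1}$ are the same for $F_{i+1}$ and $F$. By (4.4) at the next stage, their distances to $z_{i+1}$ are at least $2r_{i+1}\ge2\|x^*-z_{i+1}\|$. These distances are therefore within a factor $2$ of their distances to $x^*$. So (4.5) gives the third property for $F$. $\square$

We close with three further consequences of Lemma 4.1.

**A real eigenvalue is necessary.** Suppose that MRV converges q-superlinearly without terminating. Then $F(x^k)+F'(x^k)s^k=o(\|F(x^k)\|)$. By (2.1) and Lemma 4.1, $J$ has a real eigenvalue.

**The parameter $\alpha_k^{op}$ does not suffice.** Let $F$ be affine, and let the real eigenvalues of $J$ be simple. The choice $\alpha_k^{op}$ makes $F(x^{k+1})$ orthogonal to $CJF(x^k)$. By Lemma 4.1, nonterminating q-superlinear convergence would force $u^TCu'=0$ for two real unit eigenvectors $u,u'$ of $J$. There are finitely many such pairs, so this is impossible for almost every $A$.

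**Without symmetry the starting point must be restricted.** Let

$$F(x)=Jx,\qquad J=\operatorname{diag}(1,2,3),\qquad h=(1,1,1)^T,\qquad \ell=(1,-5,5)^T.$$

Let $\mathcal S$ be the compact set of unit vectors $f$ such that $(\mu E-\nu J)f$ is a multiple of $h$ for some $\mu^2+\nu^2=1$. If $\mu E-\nu J$ is singular, such an $f$ is a coordinate vector up to sign. Otherwise it is a multiple of $\operatorname{adj}(\mu E-\nu J)h$, and direct expansion gives

$$\ell^T\operatorname{adj}(\mu E-\nu J)h=\mu^2+\nu^2 .$$

Hence $|\ell^Tf|\ge2\gamma$ on $\mathcal S$ for some $\gamma>0$. Put $\mathcal K=\{f:|\ell^Tf|\le\gamma\|f\|\}$.

If $C^{-1}$ is close enough to $h\ell^T$, then $T(\alpha)\mathcal K\subset\mathcal K$ for all real $\alpha$. Otherwise there would be matrices $X_i\to h\ell^T$, unit vectors $f_i\in\mathcal K$ and vectors $g_i\notin\mathcal K$ with $(E-\alpha_iJ)f_i=X_ig_i$. The lines spanned by $X_ig_i$ tend to the line spanned by $h$. Dividing by $(1+\alpha_i^2)^{1/2}$ and passing to a subsequence would give a point of $\mathcal S\cap\mathcal K$, which is empty.

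The closed cone $\mathcal K$ has interior points and contains no eigenvector of $J$. By Lemma 4.1, $\|T(\alpha)f\|\ge c\|f\|$ on $\mathcal K$. Thus, for a nonempty open set of matrices $A=(E-C)^{-1}J$, every starting point with $F(x^0)\in\mathcal K$ gives $\|F(x^k)\|\ge c^k\|F(x^0)\|$, whatever real parameters are used.

## 5. Conclusions

The linear rate of the MRV method, and its need for a good approximation of the Jacobian, depend on how the parameter and the starting point are chosen. When $J$ has a simple real eigenvalue, almost every fixed matrix permits q-superlinear convergence after one preparatory step. If all real eigenvalues are simple as well, the best q-order that can be guaranteed for Lipschitz Jacobians is exactly $2^{1/n}$.

The results are local and assume exact arithmetic, and the neighborhoods depend on $A$. Unlike [12, Theorem 2.4], the q-superlinear results exclude a null set of matrices, which contains all $A$ with $A-J$ singular. The optimality holds among MRV iterations, and we do not claim an advantage in running time over Newton or quasi-Newton methods. The initial parameters in Theorem 3.3(b) are shown to exist, but computing them efficiently remains open, as does the optimal order at multiple real eigenvalues.
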